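# The Minimum Number of Detectors for Positive and Negative Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— Esponda, Forrest, and Helman proved that $r$-chunk detectors recognize exactly the languages closed under crossover closure. We characterize, for every $k$, the languages recognized by $k$ detectors, positive or negative, under both $r$-chunks and $r$-contiguous bits (rcb) matching. In three of the four cases the minimum number of detectors is an explicit count or the width of a partial order. For the fourth, negative rcb detection, we find a complete repertoire within a factor $4\sqrt{rl}+1$ of the minimum. The running time is polynomial in the sample size, the string length $l$, and the number of patterns per window. We also show that some power of $l$ is unavoidable: unless P = NP, no algorithm with this running time achieves a factor $l^{\gamma}$, where $\gamma>0$ is an absolute constant. This holds even for binary strings with $r=O(\log^2 l)$.**

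***Index Terms*— Negative detection, positive detection, crossover closure, approximation.**

| Symbol | Meaning |
|---|---|
| $q,\ l,\ r$ | Alphabet size, string length, and window size, with $q\ge2$ and $2\le r\le l$. |
| $s,\ t$ | The overlap $s=r-1$ of adjacent windows, and the number $t=l-r+1$ of windows. |
| $U,\ S$ | All strings of length $l$, and a sample of them. |
| $CC(S)$ | The crossover closure of $S$. |
| $P,\ N$ | The $r$-chunks that occur, and do not occur, in a language $L$. |
| $N^*$ | The $r$-chunks that occur in valid rcb detectors. |

## I. Introduction

A string-based anomaly detector stores either patterns that normal data may contain (positive detection) or patterns that it may not contain (negative detection). Two questions decide which choice is better for a given set of normal strings. Can the scheme recognize the set? If so, how many detectors does it need?

Esponda, Forrest, and Helman [1, Theorem 4.3] answered the first question for $r$-chunks: both schemes recognize exactly the sets closed under crossover closure. For the second, they counted the detectors in several particular repertoires. They did not prove these repertoires optimal, and they did not count rcb detectors, which are the ones used by the original negative-selection algorithm [2].

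In this paper we extend their theorem to a characterization of the languages recognized by $k$ detectors, for each scheme and each match rule (Section III). One consequence concerns uniformly random binary samples, with $t$ fixed and $r\to\infty$. The smallest negative set of $r$-chunks becomes smaller than the smallest positive set at $|S|\approx 2^r\ln(1+1/\sqrt t)$. The crossing point $2^r\ln2$ in [1] is that of the complete sets.

In three of the four cases the minimum is easy to compute. Most of the paper concerns the remaining case, the smallest set of negative rcb detectors that gives maximal coverage. Throughout, *efficient* means polynomial in $|S|$, $l$, and $q^r$. Section IV gives an efficient algorithm with approximation ratio $4\sqrt{rt}+1$. Section V shows that, unless P = NP, no efficient algorithm has ratio $l^\gamma$ for a certain constant $\gamma>0$. Thus, for polylogarithmic $r$, the best efficient ratio lies between $l^{\gamma}$ and $l^{1/2+o(1)}$.

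## II. Related Work

D'haeseleer, Forrest, and Helman [3] gave algorithms for generating rcb detectors, including a greedy one, and estimated how many are needed. Wierzchoń [4] proposed an algorithm aimed at an optimal repertoire. Stibor [5] studied detector generation through its connection with satisfiability.

Elberfeld and Textor [6], [7] showed that the set of *all* valid detectors has a compressed representation computable in polynomial time. Their description of rcb detectors as sequences of overlapping chunks underlies our graph, and it essentially contains the finiteness condition in Theorem 3.1(d). Their algorithms do not minimize an explicit repertoire. We know of no earlier approximation guarantee or hardness result for that problem.

Several of our tools come from other areas. Covering edges by paths through Dilworth's theorem [8] is classical [9]. Rounding a linear program on short paths and treating long paths separately is familiar from directed multicut [10].

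Our reduction starts from the PCP of Dinur, Fischer, Kindler, Raz, and Safra [11]. The passage from that PCP to monotone formulas follows Dinur and Safra [12] and Hirahara [13], combined with the usual expander method for bounding occurrences. Keeping a copy of every variable in each of many layers is an idea from hardness proofs for directed cuts [14]. The new part is the simulation of these formulas by rcb detectors.

## III. Languages Recognized by $k$ Detectors

### A. Strings as Paths

We use the layered de Bruijn graph. A *node at level* $i$, for $0\le i\le t$, is a word on positions $i+1,\dots,i+s$. An *edge at step* $i$, for $1\le i\le t$, is a word on positions $i,\dots,i+s$. It leads from its prefix at level $i-1$ to its suffix at level $i$. Edges are the $r$-chunks, and strings are the *full paths*, which run from level $0$ to level $t$.

An $r$-chunk detector contributes one edge, and an rcb detector contributes the $t$ edges of its path. Let $D$ be the set of edges contributed by a detector set $\Upsilon$. Positive conjunctive detection, $Scheme_{PC}(\Upsilon)$, accepts the strings whose edges all lie in $D$. Negative disjunctive detection, $Scheme_{ND}(\Upsilon)$, accepts the strings that avoid $D$. The other two schemes of [1] accept the complements of these languages, so they need no separate treatment.

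The closure $CC(S)$ consists of the full paths that use only edges of strings in $S$. A language $L$ is *closed* if $CC(L)=L$.

Given $L$, let $P$ be the set of its edges, let $N$ be the set of all other edges, and let $V_i$ be the set of its nodes at level $i$. A *valid detector* is a full path in $N$, and $N^*$ is the set of edges of valid detectors.

*Definition:* A *terminal* is a node at level $0$, at level $t$, or on a string of $L$. A *bridge* is a nonempty path in $N$ whose ends are terminals and whose other nodes are not.

*Lemma 3.1:* Let $L$ be closed. The strings avoiding an edge set $D$ are exactly those of $L$ if and only if $D\subseteq N$ and $D$ meets every bridge.

*Proof:* Every string of $L$ avoids $D$ exactly when $D\subseteq N$. A bridge can be extended to a full path by edges of $P$. This path is outside $L$, so $D$ must meet it, and can do so only on the bridge.

Conversely, a string outside $L$ has an edge in $N$. Split the string at its terminals. The piece containing that edge is a bridge, since all edges at a nonterminal lie in $N$. ∎

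### B. The Characterization

Let $E$ be a union of full paths and let $C\subseteq E$. Write $\mathrm{width}_E(C)$ for the largest number of edges of $C$ no two of which lie on a common full path in $E$. Reachability within $E$ is a partial order on its edges, and every chain extends to a full path in $E$. By Dilworth's theorem, $\mathrm{width}_E(C)$ is therefore the least number of full paths in $E$ that cover $C$. Such a cover can be found efficiently by bipartite matching [9].

Let $\mathrm{pos}_{ch}(L)$, $\mathrm{neg}_{ch}(L)$, $\mathrm{pos}_{rcb}(L)$, and $\mathrm{neg}_{rcb}(L)$ be the least numbers of detectors that recognize $L$ in the four cases. The value is $\infty$ when no detector set does.

*Theorem 3.1:* If $L$ is not closed, all four numbers are infinite. If $L$ is closed, then

(a) $\mathrm{pos}_{ch}(L)=|P|$;

(b) $\mathrm{neg}_{ch}(L)=q^r+q\sum_{i=1}^{t-1}|V_i|-|P|$;

(c) $\mathrm{pos}_{rcb}(L)=\mathrm{width}_P(P)$;

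(d) $\mathrm{neg}_{rcb}(L)$ is the minimum of $\mathrm{width}_{N^*}(C)$ over the sets $C\subseteq N^*$ that meet every bridge. In particular, it is finite exactly when $N^*$ meets every bridge.

*Proof:* Each scheme accepts the full paths within some edge set, and such a language is closed.

Positive detectors must contribute all of $P$, and $P$ suffices. This proves (a). A positive rcb detector is itself accepted, so it is a full path in $P$. This proves (c).

The expression in (b) counts the edges of $N$ that leave a terminal. These edges meet every bridge, so they suffice by Lemma 3.1. For the lower bound, note that a nonterminal has $q$ entering and $q$ leaving edges, all in $N$. Match them one to one at every nonterminal. Starting from each counted edge, follow the matchings until a terminal is reached. This produces edge-disjoint bridges, each of which needs its own detector.

For (d), Lemma 3.1 says that rcb detectors recognize $L$ exactly when they are valid and cover some set $C$ that meets every bridge. Apply Dilworth's theorem to $C$. ∎

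For $q=2$, the repertoire in (b) is the reduced set of [1, Section V-A.1]. The lower bound shows that it is optimal for every sample.

*Example:* Let $q=2$, $l=3$, $r=2$, and $L=\{010,011\}$, a language taken from [1]. The edge $11*$ is a bridge outside $N^*$, so $\mathrm{neg}_{rcb}(L)=\infty$, whereas $\mathrm{pos}_{rcb}(L)=2$. When a positive match is required in each window, as specified in [1, Section IV-B], the equivalence of the two schemes stated in [1, Theorem 4.1] thus holds for $r$-chunks but fails for rcb detectors.

### C. The Crossing Point for Random Samples

*Corollary 3.1:* Let $q=2$, fix $t$, and let $r\to\infty$. Let $S$ consist of $n$ independent uniform strings, where $n/2^r\to\lambda>0$, and let $L=CC(S)$. With probability tending to one, $\mathrm{neg}_{ch}(L)<\mathrm{pos}_{ch}(L)$ if $\lambda>\ln(1+1/\sqrt t)$, and the reverse inequality holds if $\lambda<\ln(1+1/\sqrt t)$.

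*Proof:* Put $u=1-e^{-\lambda}$. The means of $|P|/2^r$ and $2|V_i|/2^r$ tend to $tu$ and $1-e^{-2\lambda}=2u-u^2$. Changing one string changes either count by at most $t$, so their variances are $O(n)$ by the Efron–Stein inequality. Hence, in probability,
$$2^{-r}(\mathrm{neg}_{ch}-\mathrm{pos}_{ch})\to 1+(t-1)(2u-u^2)-2tu=(1-u)^2-tu^2 .$$
The limit is negative for $e^\lambda-1>1/\sqrt t$ and positive for $e^\lambda-1<1/\sqrt t$. ∎

The reduced positive sets of [1] rely on implicit matches. They require a different acceptance rule from $Scheme_{PC}$ and are not part of this comparison.

## IV. Approximating the Smallest rcb Repertoire

Given $S$, a *complete repertoire* is a set of rcb detectors that match no string of $S$ and together detect every string that any such detector can detect. Let $L$ be the set of strings that no such detector matches. Then $L$ is closed, and the smallest complete repertoire has size $\mathrm{neg}_{rcb}(L)$. The sets $P$, $N$, and $N^*$ for $L$ can be computed from $S$ by graph search.

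A detector can exclude an edge indirectly, by blocking all paths through it. We first bound how much this can save.

*Lemma 4.1:* If $k$ negative rcb detectors recognize $L$, then $N$ has at most $4rk$ edges at each step.

*Proof:* Let $D$ be the edges of the detectors, and put $\delta=sk/q^r$. If $\delta>1/4$, then $q^r<4rk$ and we are done. Assume $\delta\le1/4$.

Let $\xi_i$ be the fraction of nodes at level $i$ that cannot be reached from level $0$ without using $D$. A uniform random string meets $D$ within any $s$ specified steps with probability at most $\delta$. Thus $\xi_i\le\delta$ for $i\le s$.

For $i>s$, the nodes of the string at levels $i-s$ and $i$ are independent. If the first is reachable and the second is not, the string meets $D$ between them. Hence $(1-\xi_{i-s})\xi_i\le\delta$, and induction gives $\xi_i\le2\delta$. The same bound holds for the fraction of nodes that cannot reach level $t$.

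An edge of $N$ lies in $D$, has an unreachable tail, or has a head that cannot reach level $t$. Each step therefore has at most $k+4\delta q^r\le4rk$ such edges. ∎

*Theorem 4.1:* For every alphabet and every sample, a complete repertoire of size at most $(4\sqrt{rt}+1)\,\mathrm{neg}_{rcb}(L)$ can be found efficiently.

*Proof:* Put $k=\mathrm{neg}_{rcb}(L)$ and $\theta=\lceil2\sqrt{rt}\,\rceil$. Find a nonnegative flow $f$ of minimum value from level $0$ to level $t$, supported on $N^*$, such that $\sum_{e\in b}f_e\ge1$ for every bridge $b$. This linear program is efficiently solvable, because a violated constraint can be found by a shortest-path computation. An optimal repertoire gives a feasible flow, so the value of $f$ is at most $k$.

Let $C=\{e:f_e\ge1/\theta\}$. The flow decomposes into weighted valid detectors, and each of them contains at most one edge of any antichain. Hence $\mathrm{width}_{N^*}(C)\le\theta k$. Cover $C$ by at most $\theta k$ valid detectors.

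Next, add one valid detector through each edge of $N^*$ whose step is divisible by $\theta$. By Lemma 4.1 this adds at most $4rkt/\theta$ detectors.

The edges of a bridge that lie in $N^*$ are consecutive, since a path in $N$ between two edges of $N^*$ extends to a valid detector. If there are at most $\theta$ of them, one belongs to $C$. Otherwise one has a step divisible by $\theta$. Every bridge is therefore met, and the number of detectors is at most $(\theta+4rt/\theta)k\le(4\sqrt{rt}+1)k$. ∎

## V. Hardness of the Smallest rcb Repertoire

In this section all strings are binary. We reduce from a problem about monotone formulas.

In the reduction, a group of detectors plays the role of a true variable, and long bridges test whether the formulas are satisfied. The difficulty is that an rcb detector can serve different purposes in different windows. We control this with a potential that never decreases along a valid detector. We then repeat the test so often that, in some repetition, almost no detector changes its potential.

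### A. Sparse Systems of Formulas

A *$\Delta$-sparse system* consists of $m$ monotone formulas in disjunctive normal form over a variable set $Y$, subject to the following conditions:

- Each formula has at least one term, no empty term, and at most $\Delta$ occurrences of variables.
- Each variable appears in at least one and at most $\Delta$ formulas.

Let $\mathrm{opt}$ be the least size of a set of true variables satisfying all formulas. Then
$$m\le\Delta\,\mathrm{opt},\qquad |Y|\le\Delta^2\,\mathrm{opt}.\tag{1}$$

We use the following case of the theorem in [11]. There is a constant $d$ for which this problem is NP-hard: given $n$ quadratic equations, each in at most $d$ unknowns, over a field of size $Q=2^{\Theta(\sqrt{\log n})}$, distinguish the case in which they have a common solution from the case in which every assignment satisfies at most a fraction $2/Q$ of them.

*Lemma 5.1:* With these parameters, it is NP-hard to distinguish $\mathrm{opt}\le dn$ from $\mathrm{opt}\ge\frac n8(Q/4)^{1/d}$ for $\Delta$-sparse systems of $n$ formulas, where $Q\le\Delta\le Q^{O(1)}$.

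*Proof:* We may assume that $Q\ge16$ and that each equation has an unknown and a solution.

For each unknown $x$, build a $g$-regular multigraph $G_x$ on the equations containing $x$, whose nontrivial normalized eigenvalues have absolute value at most $1/Q$. We can take $g=Q^{O(1)}$, using powers of explicit constant-degree expanders, which exist on every number of vertices [15].

Introduce a Boolean variable $(x,e,c)$ for each vertex $e$ of $G_x$ and each field element $c$. The formula of equation $e$ has one term for each solution $\alpha$ of $e$. That term is the conjunction of the variables $(x,e',\alpha_x)$, over all unknowns $x$ of $e$ and all neighbors $e'$ of $e$ in $G_x$. After unused variables are deleted, the system is $\Delta$-sparse with $\Delta=dgQ^d$. A common solution of the equations gives $\mathrm{opt}\le dn$.

Suppose instead that at most a fraction $2/Q$ can be satisfied. Let $X$ be a satisfying set of size $\kappa n$. We may assume $\kappa\le Q$. Choose a satisfied term in each formula. Put $A_{x,c}=\{e:(x,e,c)\in X\}$, and call $c$ *popular* for $x$ if $A_{x,c}$ contains more than half of the vertices of $G_x$.

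Let $c$ be unpopular. Apply the normalized adjacency matrix to the indicator of $A_{x,c}$ and subtract the mean. The result has squared norm at most $|A_{x,c}|/Q^2$. It is at least $1/2$ at each vertex whose neighbors all lie in $A_{x,c}$, so there are at most $4|A_{x,c}|/Q^2$ such vertices. Consequently, at most $4\kappa n/Q^2\le n/4$ chosen terms use an unpopular value.

If $x$ has $\pi_x$ popular values, then $\sum_e\sum_{x\in e}\pi_x\le2\kappa n$. So at most $n/4$ equations contain an unknown with $\pi_x>8\kappa$.

Give each unknown a random popular value, if it has one. Each of the remaining equations, at least $n/2$ in number, holds with probability at least $(8\kappa)^{-d}$. Hence $\frac12(8\kappa)^{-d}\le2/Q$, which is the stated bound. ∎

### B. The Layout

Fix a $\Delta$-sparse system with $\Delta\ge2$. Let $s=10p$, where $p\ge8$ is chosen in Section V-C, and set
$$\begin{gathered}B=\Delta^2,\qquad Z=2\Delta^3,\qquad T=20s(Z\Delta B+2),\qquad M=\Delta(\Delta+2)T,\\ \Lambda=M\Delta^2T,\qquad \Psi=(2Z+1)(2T+1),\qquad R=B\Delta Z\Psi\Lambda,\qquad t=R\Lambda+40s .\end{gathered}$$

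The *opposite* of an edge is obtained by complementing its first and last bits. Two opposite edges determine two *cross edges*, each leading from the tail of one to the head of the other. These four are all the edges that leave the two tails or enter the two heads. One path *shadows* another at step $i$ if their edges at that step are opposite.

*1) Strands:* We construct three kinds of paths, collectively called *strands*.

- A *wire* runs through an interval of steps and is either a *rail* or a *rung*. Its nodes other than the first and last are *inner nodes*.
- A *stub* is a single edge opposite to the first or last edge of a wire. Each wire has two stubs.
- A *lane* is a full path. Lanes come in *pairs*.

Each step of a wire, except its first and last, is of exactly one of two types. At a *contact*, a rail and a rung shadow each other. At a *guarded* step, both lanes of one pair shadow the wire, and we call their common edge a *guard edge*.

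*2) Gates:* A *class* is a group of three pairs. A *gate* consists of three steps $i,i+1,i+2$ of a wire, guarded by the three pairs of a class. In this order they are the *entry*, *middle*, and *exit* pairs. The wire's edge at step $i+1$ is the *middle edge*.

The gates of a class are grouped into *combs*, which occupy disjoint intervals of steps. The three roles are fixed within a comb. From one comb of the class to the next, the entry and exit pairs exchange roles.

*3) Templates:* The *template* of a formula with terms $1,\dots,h$ occupies $T$ steps, divided into *slots* of $20s$ steps. Rails $0,\dots,h$ run through the whole template. Rails $1,\dots,h$ have a *free gate* starting at step $3s$ of the first slot. Rails $0,\dots,h-1$ have one starting at step $3s$ of the last slot.

The other slots form $Z$ consecutive *sweeps* of $\Delta B$ slots each. A sweep processes the terms in the order $a=h,h-1,\dots,1$. Each variable of term $a$ receives $B$ consecutive slots, and each of these holds one rung, which runs through the slot. Leftover slots hold no rung. A rung of term $a$ has the following features.

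| Step within the slot | Feature |
|---|---|
| $3s$ | start of a free gate |
| $6s$ | contact with rail $a-1$ |
| $9s$ | start of a *variable gate* |
| $12s$ | contact with rail $a$ |
| $15s$ | start of a free gate |

The variable gates in the $B$ slots form one comb. Each free gate is a comb by itself.

*4) Schedule:* Color the formulas greedily with $\Delta^2$ colors, so that formulas sharing a variable have different colors. A *pass* consists of $\Delta^2$ consecutive intervals of $T$ steps, one per color. In each interval, every formula of that color has a copy of its template, with new wires.

A *round* consists of $M$ passes and has $\Lambda$ steps. The layout consists of $R$ rounds, with $20s$ idle steps at either end.

It remains to assign the pairs. There is a *variable class* $(\mu,z,v)$ for each pass number $\mu\le M$, sweep number $z\le Z$, and $v\in Y$. In every round it guards all the variable gates of $v$ in sweep $z$ of pass $\mu$. Each free gate of a formula's template has its own class, and each remaining guarded step has its own pair. These are reused in all copies of that template.

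Successive steps guarded by any one pair are at least $20s-2$ apart.

### C. Realization by Binary Strings

There are at most $m(\Delta s)^{O(1)}$ wires and lanes. We can therefore choose $p=O(\log(m\Delta))$ and give each of them a different *home word* of period $p$. Two home words that agree on $p$ consecutive positions are equal. The bits of the strands are as follows.

- A rail copies its home word.
- A rung copies its home word, except on $[c,c+s]$ for each contact step $c$, where it shadows the rail.
- A lane copies its home word, except on $[i-2,i+s+2]$ for each step $i$ that it guards. It shadows the wire on $[i,i+s]$. It carries a two-bit *tag* on positions $i-2,i-1$, and again on $i+s+1,i+s+2$.

The two lanes of a pair use tags $00$ and $11$ when guarding a rail, and $01$ and $10$ when guarding a rung.

*Lemma 5.2:* Distinct strands share a node only in the following cases.

(i) They form a pair, and the node is an end of one of their guard edges. They enter its tail by different edges and leave its head by different edges.

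(ii) They are lanes guarding, respectively, the rail and the rung of a contact at step $c$, both at step $c+1$ or both at step $c-1$. They enter the node by different edges and leave it by different edges.

*Proof:* Let strands $y\ne z$ agree on an interval $J$ of $s$ positions.

Call a position of a strand *special* if it holds a tag or an end bit of a shadowing, including an end bit copied from a rung's contact. Between special positions, a strand copies a single home word. By the spacing of contacts and guarded steps, each strand has at most four special positions in $J$.

Since $(s-8)/9\ge p$, there is an interval $I\subseteq J$ of $p$ positions on which both strands copy home words. These words must be equal. No other strand copies a lane's home word, so the word belongs to a wire $x$.

Each of $y,z$ therefore arises from $x$ by a chain of at most two shadowings. It is $x$ itself, a lane or stub shadowing $x$, a rung shadowing the rail $x$, or a lane shadowing such a rung. For each step $j$ in either chain, $I\subseteq(j,j+s)$. If both chains contain a contact, it is the same contact, because contacts on a rail are far apart. In that case replace $x$ by the rung and remove the contact from both chains.

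Let $A_y$ and $A_z$ be the sets of steps in the two chains. They are not both empty. Put
$$a=\max(A_y\cup A_z),\qquad b=\min(A_y\cup A_z)+s.$$
Both strands agree with $x$ on $(a,b)$. The strand $y$ differs from $x$ at $a$ exactly when $a\in A_y$, and at $b$ exactly when $b-s\in A_y$. The same holds for $z$.

The interval $J$ meets $(a,b)$, which has fewer than $s$ positions, so $J$ contains $a$ or $b$. If $A_y$ and $A_z$ were disjoint, the strands would differ at both positions. Hence the chains share a step $i$. Since contact steps are not guarded, two possibilities remain.

First, $y$ and $z$ may be the pair guarding one wire at step $i$. Their tags differ at $i-1$ and at $i+s+1$, so $J\subseteq[i,i+s]$. This is case (i).

Second, they may guard the rail and the rung of a contact $c$, with $0<|i-c|<s$. Suppose $i>c$; the other case is its mirror image. The strands differ at $c+s$, so $J$ starts at or before position $c$. Their tags differ, so $J$ cannot contain both $i-2$ and $i-1$. This forces $i=c+1$ and $J=[c,c+s-1]$, with the strands differing at $c-1$ and at $c+s$. This is case (ii). ∎

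Let $N_0$ consist of all lane edges and all edges incident with an inner node. Besides lane edges, it contains the wire edges, both cross edges at every contact or guarded step, and one cross edge at each end of a wire. Call the edges of $N_0$ at the first or last step of a wire that meet its inner nodes *loose*. There are two at each end.

Let $L$ be the set of strings avoiding $N_0$.

*Lemma 5.3:* For this language, $N=N_0$. The inner nodes are nonterminals, the first and last nodes of wires are terminals, and no loose edge lies in $N^*$.

*Proof:* Call a node *full* if all four of its edges lie in $N_0$. Inner nodes are full by definition. The tail of a guard edge is entered by two different lane edges, and left by the guard edge and a cross edge, so it is full. The same holds for its head, and for the nodes in Lemma 5.2(ii).

Every other node lies on at most one strand. If it lies on a lane, its only edges in $N_0$ are those of that lane. Otherwise it has no edge in $N_0$, or it is the outer end of exactly one loose edge and has no other edge in $N_0$.

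Thus every node at levels $1,\dots,t-1$ that is not full has an entering edge and a leaving edge outside $N_0$. An edge outside $N_0$ has no full end, so it extends in both directions to a string of $L$. This proves $N=N_0$ and the claims about terminals. A path in $N_0$ cannot continue past the outer end of a loose edge, which proves the last claim. ∎

Let $S$ contain one string of $L$ through each edge outside $N_0$. Then $CC(S)=L$. Since $2^r=(m\Delta)^{O(1)}$, the sample can be constructed in time polynomial in $m$ and $\Delta$.

### D. From Satisfying Sets to Detectors

*Lemma 5.4:* $\mathrm{neg}_{rcb}(L)\le10\,BMZ\,\mathrm{opt}$.

*Proof:* Let $X$ be an optimal satisfying set. Use every lane as a detector. Add one extra detector for each class of a free gate, and $B$ extra detectors for each class $(\mu,z,v)$ with $v\in X$.

The extra detectors of a class start on the entry pair of its first comb. At the $j$th gate of each comb, the $j$th extra detector takes a cross edge from the entry pair to the wire, then the middle edge, and then a cross edge to the exit pair. Elsewhere it follows lanes. The exit pair of one comb is the entry pair of the next, so these are valid detectors. They cover all middle edges of their classes.

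Suppose that a string has an edge in $N$ but avoids all these detectors. It uses no lane edge, so it visits neither end of a guard edge. It must visit an inner node. A maximal run of inner nodes on the string begins and ends with loose edges, and in between uses only wire edges and cross edges of contacts.

All free gates are covered. The run must therefore begin on rail $0$ and end on rail $h$ of one template copy. Whenever it enters a rung, it does so at the first contact and leaves at the second. Hence it crosses a variable gate of every term. Some term has all its variables in $X$, and all middle edges of that term are covered. This is a contradiction, so the detectors recognize $L$.

A template has at most $(\Delta+2)T$ wire edges. Its own lanes and extra detectors thus number at most $3(\Delta+2)T$. By (1), the total over all formulas is at most $3M\,\mathrm{opt}$. The variable classes have $6MZ|Y|\le6BMZ\,\mathrm{opt}$ lanes and $BMZ\,\mathrm{opt}$ extra detectors. ∎

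In particular, the complete repertoires for $S$ are exactly the negative rcb detector sets that recognize $L$.

### E. From Detectors to Satisfying Sets

We first give each step of each wire a *stage* $\rho$. Rails begin at stage $0$. In sweep $z$, rail $a\ge1$ rises from stage $2z-2$ to $2z$ when the processing of term $a$ begins. Rail $0$ does so when the sweep ends. A rung in sweep $z$ rises from $2z-2$ to $2z$ at the middle edge of its variable gate. Because terms are processed in decreasing order, the two wires of a contact have the same stage at and next to the contact.

We now define *potentials*, which are ordered lexicographically. Count steps and levels from the start of the template.

- Outside gates, the inner node at level $i$ has potential $(\rho,2i)$, and the pair guarding step $i$ has potential $(\rho,2i-1)$. Here $\rho$ is the stage of step $i$.
- For a gate at steps $i,i+1,i+2$, the three pairs and the inner nodes at levels $i,i+1$ share one potential. It is $(\rho,2i+1)$ for a free gate, and $(2z-1,0)$ for a variable gate in sweep $z$.

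A pair receives the same potential at all its uses, and we give this potential to every node of its lanes. Lanes that share a node have equal potentials, by Lemma 5.2. So every node of a valid detector has a well-defined potential, and there are at most $\Psi$ values.

At a guarded step outside a gate, the potential of the pair lies strictly between those of the wire's tail and head. At a contact, both heads exceed both tails. At the three steps of a gate, the potentials of the tail, the pair, and the head are related by $(<,=)$, $(=,=)$, and $(=,<)$, respectively.

It follows that every edge of $N^*$ strictly increases the potential, except for lane edges and five edges at each gate, which preserve it. Writing $u,u'$ for the ends of the middle edge, those five edges are
$$\text{entry}\to u,\qquad u\to\text{middle pair},\qquad \text{middle pair}\to u',\qquad u\to u',\qquad u'\to\text{exit}.\tag{2}$$

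*Lemma 5.5:* $\mathrm{neg}_{rcb}(L)\ge\frac14BMZ\,\mathrm{opt}$.

*Proof:* Suppose that $k$ detectors recognize $L$. Call a detector *steady* in a round if its potential is constant during that round. Each detector is unsteady in fewer than $\Psi$ rounds. Fix a round with at most $k\Psi/R$ unsteady detectors.

By (2) and Lemma 5.2, a steady detector that visits a lane or gate of a variable class stays on the lanes and gates of that class throughout the round. Let $X_{\mu,z}$ be the set of variables $v$ whose class $(\mu,z,v)$ holds at least $B$ steady detectors. Then
$$\sum_{\mu,z}|X_{\mu,z}|\le k/B .$$

Call a template copy in this round *clean* if no unsteady detector visits its inner nodes. A detector visits at most $\Lambda$ inner nodes in the round, so at most $k\Psi\Lambda/R$ copies are not clean.

Consider a clean copy, in pass $\mu$, of a formula with $h$ terms. We claim that $X_{\mu,z}$ fails to satisfy the formula for fewer than $h$ values of $z$.

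Suppose it fails for $z_1<\dots<z_h$. For each $a$, choose a variable of term $a$ outside $X_{\mu,z_a}$, and consider its comb in sweep $z_a$. A detector using a middle edge of this comb is steady. By (2), it then moves to the exit pair and stays there until the comb ends, so it uses no other middle edge of the comb. The class holds fewer than $B$ steady detectors. Hence some rung of the comb has an unused middle edge.

Start at the first node of rail $0$. For $a=1,\dots,h$, pass from rail $a-1$ to rail $a$ along the rung just found. End at the last node of rail $h$. By Lemma 5.3 this path is a bridge, and it crosses no free gate. Each of its edges is loose, is one of the unused middle edges, or increases the potential and meets an inner node of the clean copy. No detector uses any such edge. This contradicts Lemma 3.1 and proves the claim.

The number of triples consisting of a formula, a pass $\mu$, and a sweep $z$ for which $X_{\mu,z}$ fails the formula is therefore at most $\Delta mM+Zk\Psi\Lambda/R$. Each failure can be repaired by adding at most $\Delta$ variables to $X_{\mu,z}$. After the repairs, all $MZ$ sets satisfy the system. Using (1) and the values of $Z$ and $R$,
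$$MZ\,\mathrm{opt}\le\frac kB+\Delta^2mM+\frac{\Delta Zk\Psi\Lambda}{R}\le\frac{2k}{B}+\frac{MZ\,\mathrm{opt}}2 .$$
Rearranging gives the lemma. ∎

### F. The Hardness Theorem

*Theorem 5.1:* There is an absolute constant $\gamma>0$ such that, unless P = NP, no efficient algorithm approximates the size of a smallest complete rcb repertoire within a factor $l^\gamma$. This holds even for binary samples with $r=O(\log^2l)$ for which $CC(S)$ is recognized by negative rcb detectors.

*Proof:* Apply the construction to a system from Lemma 5.1. Then $r=O(\log n)$, and $|S|$, $l$, and $2^r$ are all polynomial in $n$. An efficient algorithm therefore runs in time polynomial in $n$.

The length $l$ is polynomial in $\Delta$ and $s$, and $l\ge\Delta$. Since $Q=2^{\Theta(\sqrt{\log n})}$, we have $Q\le l\le Q^{O(1)}$ and $r=O(\log^2l)$.

By Lemmas 5.4 and 5.5, the minimum repertoire has size at most $10\,dn\,BMZ$ in the first case of Lemma 5.1. It has size at least $\frac1{32}(Q/4)^{1/d}\,n\,BMZ$ in the second. The ratio is $\Omega(Q^{1/d})$, which exceeds $l^\gamma$ for a sufficiently small constant $\gamma$ and all large $n$. ∎

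## VI. Discussion

### A. Where the Difficulty Arises

Suppose that every pattern of length $r-1$ occurs in the sample at each of the levels $1,\dots,t-1$. Then all nodes are terminals, and every bridge is a single edge. Theorem 3.1(d) gives the minimum exactly, as $\mathrm{width}_{N^*}(N^*)$. The difficulty comes from longer bridges, which offer a choice of where to place a match.

The hardness concerns repertoires stored as lists of rcb detectors, as when detectors are distributed among hosts. It does not affect classification by the compressed representations of [6], [7].

### B. The Remaining Gap

We have not determined the best exponent of $l$ in the approximation ratio. The constant $\gamma$ is small and depends on the constants of the PCP and the expanders. The hard samples also contain many more than $l$ strings, so Theorem 5.1 gives a factor polynomial in the string length, not in the total input size.

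## VII. Conclusion

The crossover closure determines which languages $r$-chunks can recognize. We refined this result to determine how many detectors a language requires under either scheme and either match rule. For positive detection, and for negative detection with $r$-chunks, the minimum can be computed efficiently. For negative rcb detection it can be approximated efficiently within $4\sqrt{rt}+1$ and, unless P = NP, not within a fixed power of the string length.

## References

[1] F. Esponda, S. Forrest, and P. Helman, "A formal framework for positive and negative detection schemes," *IEEE Trans. Systems, Man, and Cybernetics, Part B*, vol. 34, no. 1, 2004.

[2] S. Forrest, A. S. Perelson, L. Allen, and R. Cherukuri, "Self-nonself discrimination in a computer," in *Proc. IEEE Symp. Research in Security and Privacy*, 1994.

[3] P. D'haeseleer, S. Forrest, and P. Helman, "An immunological approach to change detection: algorithms, analysis and implications," in *Proc. IEEE Symp. Security and Privacy*, 1996.

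[4] S. T. Wierzchoń, "Generating optimal repertoire of antibody strings in an artificial immune system," in *Intelligent Information Systems*. Physica-Verlag, 2000, pp. 119–133.

[5] T. Stibor, "Phase transition and the computational complexity of generating r-contiguous detectors," in *Proc. ICARIS*, 2007.

[6] M. Elberfeld and J. Textor, "Efficient algorithms for string-based negative selection," in *Proc. ICARIS*, 2009, pp. 109–121.

[7] M. Elberfeld and J. Textor, "Negative selection algorithms on strings with efficient training and linear-time classification," *Theoretical Computer Science*, vol. 412, 2011.

[8] R. P. Dilworth, "A decomposition theorem for partially ordered sets," *Annals of Mathematics*, vol. 51, 1950.

[9] S. C. Ntafos and S. L. Hakimi, "On path cover problems in digraphs and applications to program testing," *IEEE Trans. Software Engineering*, vol. 5, 1979.

[10] A. Gupta, "Improved results for directed multicut," in *Proc. SODA*, 2003.

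[11] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra, "PCP characterizations of NP: Toward a polynomially-small error-probability," *Computational Complexity*, vol. 20, 2011.

[12] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Information Processing Letters*, vol. 89, 2004.

[13] S. Hirahara, "NP-hardness of learning programs and partial MCSP," in *Proc. FOCS*, 2022.

[14] J. Chuzhoy and S. Khanna, "Polynomial flow-cut gaps and hardness of directed cut problems," *Journal of the ACM*, vol. 56, 2009.

[15] I. Dinur, "The PCP theorem by gap amplification," *Journal of the ACM*, vol. 54, 2007.
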